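# Predictive Feature Selection without Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem behind Predictive Feature Selection for linear SVM, due to Bar-Hillel, Levi, Krupka and Goldberg: in the small weight limit, the best feature to add is the one with the largest squared predicted weight. The known arguments differentiate the optimal SVM loss. We compare two features directly, by inserting the dual solution of one into the dual problem of the other. The proof assumes only that the dual solution is unique, and it quotes no optimization theorem beyond the existence of a maximum on a compact set. We also settle the case of tied scores and give brief proofs of the two companion results. In particular, the weight prediction bounds are extended to SVMs with a bias term and a changing set of support vectors.

**Key words:** Feature selection, Support vector machines, Weight prediction

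## 1 Introduction

Retraining a Support Vector Machine (SVM) for each feature in a large candidate pool is expensive. The Predictive Feature Selection (PFS) algorithm of Bar-Hillel et al. [1] trains on a small working set and uses the dual solution to predict the weights of the other features. Its central justification is Theorem 1 of [1]. If the primal and dual solutions are unique, then among all candidates added with a small fixed weight, the one with the largest squared predicted weight gives the smallest loss.

The proof in [1] computes the rate at which each candidate changes the optimal loss. Since the hinge loss is not smooth, the existence of this rate is the difficult step, and it is taken from a general sensitivity theorem. However, the statement only asks which of two candidates is better, and this can be decided without computing either rate.

This paper makes two contributions. The main one is a proof of the theorem by such a direct comparison. It takes one paragraph, given the dual form of the SVM, which we also derive. Primal uniqueness is not needed, and a further paragraph covers ties, which [1] does not discuss. Second, we give short proofs of the other two theorems of [1], on the accuracy of weight prediction and on robustness to noise, correcting their statements where necessary.

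### 1.1 Overview and related work

Suppose the current dual solution prefers feature $u$ to feature $v$. Add $u$ with a small weight and solve the dual again. The new solution still prefers $u$, because every feasible point that does not is suboptimal by a fixed amount. This same point is feasible in the dual problem for $v$, where it certifies a loss larger than that of $u$.

Ranking features by their effect on the loss underlies SVM-RFE [2] and grafting [3], and the PFS score also appears in column generation [4]. The argument in [1] writes the SVM as a quadratic program with a perturbed right-hand side, quotes a differentiability theorem for its value, and applies a Taylor expansion. Baotić [5] derives such a gradient formula for strictly convex programs under a constraint qualification.

The simplest earlier route we know is to pass to the dual and apply Danskin's envelope theorem ([6]; see also [7, Theorem 11.4]), as is customary when tuning SVM parameters [8]. Written out, that route shows that the perturbed maximizers converge, bounds a difference quotient from both sides, takes its limit, and compares the resulting expansions of all the candidates. We keep its use of duality and compactness. But we only need to place the maximizer of the winning feature in a half-space, and one inequality then replaces the quotients, limits and expansions. Testing one problem with the optimizer of another is the familiar revealed preference device of economics.

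The supporting steps also have precedents. We recover the bias term by the violating pair test of Keerthi et al. [9]. For ties we use the interpolation between solutions with a common active set that is standard in parametric quadratic programming [10]. For weight prediction we add two variational inequalities, as Wang, Wonka and Ye [11] do for a change of the parameter $C$. Hanada et al. [12] bound retrained weights by a different method, based on the duality gap. All of these steps are proved here.

Section 2 sets up the problem and states the results, and Section 3 concludes. The proofs are in the appendix.

## 2 Predictive Feature Selection

Let $X$ be the $L\times M$ matrix whose rows $\mathbf{x}_i$ are the training examples, let $y\in\{-1,1\}^L$ hold their labels, and put $K=XX^t$. Fix $0<C<\infty$. If a column $u\in\mathbb{R}^L$ is added with a fixed weight $\epsilon$, the soft SVM loss is

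$$
\mathcal{L}_{u,\epsilon}(w,b)=\tfrac12\epsilon^2+\tfrac12\|w\|^2+C\sum_{i=1}^L\big[1-y_i(w\cdot\mathbf{x}_i+\epsilon u_i-b)\big]_+ . \tag{1}
$$

Write $V(u,\epsilon)$ for its minimum over $w$ and $b$. The original SVM is the case $\epsilon=0$.

We absorb the labels into the usual dual variables by setting $a_i=y_i\alpha_i$. Let $I_i$ be the closed interval with endpoints $0$ and $Cy_i$. The dual SVM problem is to maximize

$$
D(a)=a\cdot y-\tfrac12a^tKa
\quad\text{over}\quad
A=\Big\{a\in I_1\times\dots\times I_L:\ \sum_i a_i=0\Big\}. \tag{2}
$$

The set $A$ is convex, compact and nonempty. Given a solution $a^*$, the *predicted weight* of a column $z$ is

$$
p(z)=a^*\cdot z=\sum_i\alpha_iy_iz_i ,
$$

and its PFS *score* is $p(z)^2$.

The next lemma is ordinary SVM duality with the target $y$ shifted to $y-\epsilon u$.

**Lemma 1.** *For all $u$ and $\epsilon$,*

$$
V(u,\epsilon)=\tfrac12\epsilon^2+\max_{a\in A}\big(D(a)-\epsilon\,a\cdot u\big). \tag{3}
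$$

*A point $a\in A$ attains the maximum if and only if, for some $b$, the residual $r=y-\epsilon u-Ka+b\mathbf{1}$ satisfies*

$$
r_i>0\ \Rightarrow\ a_i=\max I_i,\qquad r_i<0\ \Rightarrow\ a_i=\min I_i\qquad\text{for all } i. \tag{4}
$$

### 2.1 Theoretical Analysis

**Forward selection:** Let $x^{M+1},\dots,x^N$ be the candidate columns. Following [1, Eq. 5], call $x^l$ *optimal in the small weight limit* if

$$
\exists\epsilon_0>0\ \ \forall\epsilon\in(0,\epsilon_0)\qquad
l\in\underset{M<j\le N}{\operatorname{argmin}}\ \min_{s=\pm1}V(sx^j,\epsilon). \tag{5}
$$

The new weight has magnitude $\epsilon$ and either sign. The choice of sign is not displayed in [1, Eq. 5], but it is made in the last line of the proof there, and the theorem is false without it.

**Theorem 1.** *Assume that the dual solution $a^*$ is unique.*

*(a) If $p(u)>p(v)$, then $V(u,\epsilon)<V(v,\epsilon)$ for all sufficiently small $\epsilon>0$. Consequently, a candidate with strictly the highest score is optimal in the small weight limit, and it is the only minimizer in (5).*

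*(b) If several candidates share the highest score, then at least one of them is optimal in the small weight limit, and no candidate with a lower score is.*

Part (a) contains Theorem 1 of [1], with the hypothesis on the primal solution removed. Part (b) gives its meaning when the argmax is not a single index. An example in the appendix shows that ties cannot be broken arbitrarily.

**Backward elimination with weight predictions:** Now add a column $z$ and retrain all the weights, so that $K$ becomes $K+zz^t$. Let $a^{old}$ and $a^{new}$ be dual solutions before and after. The predicted and real weights of $z$ are $p=a^{old}\cdot z$ and $q=a^{new}\cdot z$.

The next two theorems also hold without a bias term, in which case the constraint $\sum_i a_i=0$ is dropped. They hold for hard SVM as well, where $I_i$ is the half-line $\{s:y_is\ge0\}$, provided the solutions exist.

**Theorem 2.** *(a) The real weight $q$ lies between $0$ and $p$. Let $SV$ be the union of the supports of $a^{old}$ and $a^{new}$, and let $K_{sv}$ and $z_{sv}$ be the restrictions to $SV$. If $\lambda=\lambda_{min}(K_{sv})>0$, then*

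$$
\frac{\lambda}{\lambda+\|z_{sv}\|^2}\,|p|\le|q|\le|p|. \tag{6}
$$

*(b) Suppose that $\lambda>0$ and that the sets $\{i:a_i=0\}$ and $\{i:|a_i|=C\}$ are the same for both solutions. Let $E$ be the space of vectors that vanish on these sets and, if there is a bias term, have sum zero. Let $P$ be the orthogonal projection onto $E$, and put $K_E=PK|_E$. Then*

$$
q=\frac{p}{1+(Pz)^tK_E^{-1}Pz}. \tag{7}
$$

Theorem 2 of [1] is proved there for hard SVM without bias and with unchanged support vectors. In that case the denominator in (7) is $1+z_{sv}^tK_{sv}^{-1}z_{sv}$. This is the expression of [1], since the label signs used there cancel. In general the projection is needed, as the appendix shows.

**Robustness to noise:** Finally, suppose the working set is pure noise. Here $E$ is the space of vectors with sum zero, or all of $\mathbb{R}^L$ if there is no bias term. Again $P$ is the orthogonal projection onto $E$, and we put $h=Py$.

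**Theorem 3.** *Fix $L$, $C$ and labels containing both classes. Let the entries of $X$ be i.i.d. with mean $0$, variance $1$ and finite fourth moment $\kappa$. As $M\to\infty$, all examples are support vectors with probability tending to $1$, and in distribution*

$$
\sqrt M\,(Ma^*-h)\to N(0,P\Sigma P),\qquad
\Sigma=\|h\|^2I+hh^t+(\kappa-3)\operatorname{diag}(h_i^2).
$$

*For a fixed nonzero column $z$ with mean zero,*

$$
Mp(z)=L\,\sigma(z)\sigma(y)\,\rho(z,y)+\xi_M/\sqrt M,
$$

*where $\xi_M\to N(0,z^t\Sigma z)$ in distribution. Here $\sigma$ is the empirical standard deviation and $\rho$ is the Pearson correlation.*

Without bias we have $h=y$ and $\Sigma_{ii}=L+\kappa-2$, the variance computed in the appendix of [1]. Theorem 3 of [1] states the errors as exactly Gaussian, and as multiplicative in $\rho$. The first cannot hold because the $\alpha_i$ are nonnegative, and the second fails at $\rho=0$. We therefore state a limit law with an additive error.

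## 3 Conclusions and Future Work

The optimality of the PFS score rests on the fact that all candidates share one compact dual feasible set, so the solution for one candidate bounds the loss of every other. No differentiability of the optimal loss is needed. The proof also expresses a valid range of weights through a gap $\delta$ in the original dual problem. It would be useful to know how large this gap is on detection data.

## Appendix

### Proofs

**Lemma 1:**

*Proof.* Put $\Phi(a)=\frac12\epsilon^2+D(a)-\epsilon\,a\cdot u$. For any $(w,b)$ let $r=y-\epsilon u-Xw+b\mathbf{1}$. The $i$-th hinge term in (1) is $C[y_ir_i]_+=\max_{s\in I_i}sr_i$. For $a\in A$, expanding the square and using $a\cdot\mathbf{1}=0$ gives

$$
\mathcal{L}_{u,\epsilon}(w,b)-\Phi(a)=\tfrac12\|w-X^ta\|^2+\sum_i\Big(\max_{s\in I_i}sr_i-a_ir_i\Big)\ \ge\ 0. \tag{8}
$$

If $(a,b)$ satisfies (4) and $w=X^ta$, every term on the right vanishes. Then $(w,b)$ is a minimizer, $a$ is a maximizer, and (3) holds.

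A maximizer $a$ of $\Phi$ exists by compactness, so it remains to find such a $b$ for any maximizer. Let $g=y-\epsilon u-Ka$. If $a_i<\max I_i$ and $a_k>\min I_k$, then $g_i\le g_k$, since otherwise a small step along $e_i-e_k$ would stay in $A$ and increase $\Phi$. Choose $-b$ to be at least every such $g_i$ and at most every such $g_k$. Then $r=g+b\mathbf{1}$ satisfies (4). ∎

**Theorem 1(a):**

*Proof.* The compact set $B=\{a\in A:\ a\cdot u\le a\cdot v\}$ does not contain $a^*$, the only maximizer of $D$. Hence $D\le D(a^*)-\delta$ on $B$ for some $\delta>0$. Take $\epsilon>0$ with $\epsilon C\|u\|_1<\delta$, and let $a$ attain the maximum in (3) for $u$. Then

$$
D(a)\ \ge\ D(a^*)-\epsilon\,(a^*-a)\cdot u\ \ge\ D(a^*)-\epsilon C\|u\|_1\ >\ D(a^*)-\delta .
$$

So $a\notin B$, that is, $a\cdot u>a\cdot v$. Therefore

$$
V(u,\epsilon)=\tfrac12\epsilon^2+D(a)-\epsilon\,a\cdot u\ <\ \tfrac12\epsilon^2+D(a)-\epsilon\,a\cdot v\ \le\ V(v,\epsilon).
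$$

For the consequence, let $x^l$ have the highest score and choose $u=\pm x^l$ with $p(u)=|p(x^l)|$. Apply the inequality to each of the finitely many columns $v=\pm x^j$ of lower score. ∎

**Theorem 1(b):**

*Proof.* Fix a column $u$. For each $\epsilon=1/n$ choose $(a,b)$ satisfying (4). Infinitely many of these choices have the same sign vector $\operatorname{sign}(r)\in\{-1,0,1\}^L$. Take two of them, at $\epsilon'<\epsilon''$, and interpolate $(\epsilon,a,b)$ linearly. The signs of $r$ stay fixed, and so do the coordinates of $a$ prescribed by (4). Thus (4) holds along the whole segment, and by Lemma 1, $V(u,\cdot)$ is a polynomial on $[\epsilon',\epsilon'']$. Keep $\epsilon''$ fixed and let $\epsilon'$ decrease to $0$. These polynomials agree on an interval, so $V(u,\cdot)$ is a single polynomial on $(0,\epsilon'']$.

Distinct polynomials meet only finitely often. Hence one of the finitely many functions $V(\pm x^j,\cdot)$ is smallest throughout some interval $(0,\epsilon_0)$, and an optimal candidate exists. By (a), every optimal candidate has the highest score. ∎

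**Theorem 2:**

*Proof.* (a) Let $d=a^{new}-a^{old}$, so that $d\cdot z=q-p$. The gradients of the two dual objectives at their maximizers are

$$
g^{old}=y-Ka^{old},\qquad g^{new}=y-Ka^{new}-qz .
$$

The problems share a convex feasible set, so $g^{old}\cdot d\le0\le g^{new}\cdot d$. Since $g^{old}-g^{new}=Kd+qz$, we get

$$
0\le d^tKd\le q(p-q).
$$

This places $q$ between $0$ and $p$. As $d$ is supported on $SV$, the Cauchy–Schwarz inequality gives

$$
\lambda(p-q)^2\le\lambda\|d\|^2\|z_{sv}\|^2\le\|z_{sv}\|^2\,|q|\,|p-q| .
$$

Using $|p-q|=|p|-|q|$, we obtain $\lambda(|p|-|q|)\le\|z_{sv}\|^2|q|$, which is (6).

(b) Each solution remains feasible after a small step along any vector of $E$, in either direction. So both gradients are orthogonal to $E$. Also $d\in E$, whence $K_Ed=-qPz$. Vectors in $E$ are supported on $SV$, so $K_E$ is positive definite. Thus $p-q=-d\cdot Pz=q\,(Pz)^tK_E^{-1}Pz$, which is (7). ∎

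**Theorem 3:**

*Proof.* As in [1], we first ignore the interval constraints. By the law of large numbers,

$$
G=K/M=\frac1M\sum_{j=1}^Mx^j(x^j)^t\to I
$$

in probability, where $x^j$ is the $j$-th column of $X$. When $G$ is positive definite, the unique maximizer of $D$ on $E$ is $f/M$, where $f=G_E^{-1}h$ and $G_E=PG|_E$. We have $f\to h$ in probability. Moreover $y_ih_i>0$: it equals $1$ without bias and $1-y_i\bar y$ with bias, where $\bar y$ is the mean label. So with probability tending to $1$ we have $0<y_if_i/M<C$ for all $i$. On this event $a^*=f/M$, every example is a support vector, and

$$
\sqrt M\,(Ma^*-h)=-G_E^{-1}P\,\frac1{\sqrt M}\sum_{j=1}^M\big((x^j\cdot h)\,x^j-h\big).
$$

The summands are i.i.d. with mean zero. By independence of the entries, their covariance matrix has diagonal entries $\|h\|^2+(\kappa-2)h_i^2$ and off-diagonal entries $h_ih_k$, so it equals $\Sigma$. Since $G_E^{-1}$ tends to the identity of $E$ in probability, the central limit theorem and Slutsky's lemma give the limit law. For the last claim take the inner product with $z$, using $Pz=z$ and $h\cdot z=y\cdot z=L\sigma(z)\sigma(y)\rho(z,y)$. ∎

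### Additional results

One example explains the form of Theorems 1 and 2. Let $X$ be the $4\times4$ identity matrix, $y=(1,1,-1,-1)$ and $C=2$. The unique dual solution is $a^*=y$, and by (8) the unique primal solution is $(w,b)=(y,0)$. If $z$ has mean zero, $\|z\|_\infty=1$ and $0<\epsilon\le1$, then the unconstrained maximizer $y-\epsilon z$ in (3) lies in $A$. Hence

$$
V(z,\epsilon)=2-\epsilon\,y\cdot z+\tfrac12\epsilon^2\big(1+\|z\|^2\big).
$$

**The sign must be free.** The column $-y$ has score $16$ and the column $(1,0,-1,0)$ has score $4$. With a small positive weight, the first raises the loss and the second lowers it.

**Ties cannot be broken arbitrarily.** The columns $(1,0,-1,0)$ and $(1,0,-\frac12,-\frac12)$ both have predicted weight $2$. Their squared norms are $2$ and $\frac32$, so only the second is optimal among the two.

**The projection in (7) is needed.** Take instead $C=\frac1{10}$ and $z=y$. Then $a^{old}=a^{new}=y/10$, since both gradients at this point are positive multiples of $y$. The support vectors are unchanged and $q=p=\frac25$, whereas $p/(1+z_{sv}^tK_{sv}^{-1}z_{sv})=p/5$.
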